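# Pattern Formation for Asynchronous Robots without Chirality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the formation of geometric patterns by anonymous, memoryless robots in the plane. Known deterministic asynchronous algorithms need some agreement on orientation, a start from which a leader can be elected, or a special target. We remove these restrictions. A pattern can be formed if and only if every symmetry group that acts freely on the initial configuration also acts freely on the pattern. This settles the main open question of Cicerone, Di Stefano and Navarra (2019). The proof uses equivariant maps that stay constant while the robots move, so an outdated snapshot yields the same minimal frame, in the sense of Lin, Helwig, Gui and Ji, as a current one.

## 1 Introduction

Pattern formation is a basic problem of distributed computing by mobile robots. For synchronous robots with *chirality*, a shared sense of clockwise, rotational symmetry determines which patterns can be formed (Suzuki & Yamashita, 1999). The same holds for asynchronous robots with chirality (Fujinaga et al., 2015; Cicerone et al., 2021). Without chirality, mirror symmetries can also be unbreakable, and only special cases are solved. These include gathering (Cieliebak et al., 2012), regular polygons (Flocchini et al., 2017; Mamino & Viglietta, 2016), and starts that admit a leader (Cicerone et al., 2019). The last of these papers names formation from arbitrary symmetric starts as its main open question.

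We answer this question for every number $n\ge3$ of robots. Our local rules resemble a construction from equivariant learning. Lin et al. (2024) show that the smallest equivariant set of coordinate systems is a coset of a stabilizer, and that one may compute such a set on an equivariant image of the input. We choose images that the robots' own moves leave unchanged. This gives local algorithms, which we merge by a convexity argument. The resulting algorithm uses only straight moves and allows targets with repeated points.

## 2 Background

We identify the plane with $\mathbb C$ and fix $n\ge3$. A *configuration* is a vector $X=(x_i)\in\mathbb C^n$. Let $\mathcal Y$ be the set of non-constant configurations, and $\mathcal X\subset\mathcal Y$ the set of those with distinct entries.

Let $\Gamma$ be the product of the group of plane similarities, reflections included, with $\mathrm S_n$. It acts by $((g,\pi)X)_{\pi(i)}=g(x_i)$. The maps $X\mapsto aX+b\mathbf 1$ with $a\ne0$ form a normal subgroup $\Gamma^+$ of finite index. This subgroup acts freely on $\mathcal Y$, so the stabilizer $\mathrm{Stab}(X)\le\Gamma$ is finite for $X\in\mathcal Y$.

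### 2.1 Oblivious Robots

We use the standard asynchronous model (Flocchini et al., 2017; Cicerone et al., 2021). Each robot repeats a cycle of three phases.

* **Look.** It records the multiset of positions in a private coordinate system centered at itself. The unit, rotation and handedness of this system are arbitrary.
* **Compute.** It finds a destination from this snapshot and the target $F$ alone. All robots run the same deterministic program, with exact algebraic computation.
* **Move.** It advances along the segment to the destination. An adversary may stop it early, but only after it has covered an unknown fixed distance $\delta>0$.

The adversary also chooses all speeds and delays, and robots can be seen while moving. Every robot performs infinitely many cycles, but only finitely many in bounded time. Initially the robots are idle at some $P\in\mathcal X$. An algorithm *forms* $F$ from $P$ if every execution eventually stays at one configuration in $\Gamma F$.

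**Definition 2.1 (Symmetricity; cf. Yamauchi et al., 2015).** The set $\varrho(X)$ consists of the conjugacy classes of finite groups $H$ of plane isometries that have a free action on $\{1,\dots,n\}$ with $h(x_i)=x_{h\cdot i}$.

Each class is cyclic, $C_k$, or dihedral, $D_k$ of order $2k$. For $X\in\mathcal X$, the condition says that $H$ preserves the point set and no non-identity element fixes a robot.

### 2.2 Minimal Frames

A *frame* assigns to each $X$ a nonempty set $\mathcal F(X)\subseteq\Gamma$ with $\mathcal F(\gamma X)=\gamma\mathcal F(X)$ (Puny et al., 2022). On an orbit with canonical form $W$, the minimal frame of Lin et al. (2024) is $Y\mapsto\{\gamma:\gamma W=Y\}$. They compose it with an equivariant map into an *induced* set. For such a map $\phi$ with values in $\Gamma W$, this gives

$$\mathcal F(X)=\{\gamma\in\Gamma:\gamma W=\phi(X)\}.\tag{1}$$

This set is a coset of $\mathrm{Stab}(W)$. A rule written in the coordinates of $W$ and equivariant under $\mathrm{Stab}(W)$ therefore has the same meaning in every element of $\mathcal F(X)$.

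## 3 Methods

Our goal is the following characterization. All proofs are in Appendix A.

**Theorem 3.1.** *Let $n\ge3$ and $F\in\mathcal Y$. There is an algorithm that forms $F$ from every $P\in\mathcal X$ with $\varrho(P)\subseteq\varrho(F)$. If $F\in\mathcal X$, no two robots ever meet. If $\varrho(P)\not\subseteq\varrho(F)$, no algorithm forms $F$ from $P$, even for fully synchronous robots with memory whose moves are never interrupted.*

There are two obstacles. First, symmetric robots must be allowed to move together, and a snapshot does not show which of them are still moving. Section 3.1 gives a condition under which this does not matter. Second, our frames are only local, and a half-finished move must never enter the domain of a conflicting rule. Sections 3.2 and 3.3 show how to prevent this.

### 3.1 Plans

The *box* $\mathrm{Box}(X,Y)=\prod_i[x_i,y_i]$ consists of the configurations that can be seen while the robots travel from $X$ to $Y$.

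**Definition 3.2 (Plan).** Let $A\supseteq\Gamma F$ be a $\Gamma$-invariant subset of $\mathcal Y$. A plan on $A$ assigns to each $X\in A$ a finite nonempty set $T(X)=\prod_iT_i(X)$, with $T(\gamma X)=\gamma T(X)$ and with $T(X)=\{X\}$ on $\Gamma F$. For $X\in A\setminus\Gamma F$ we require:

1. *Motion:* $X\notin T(X)$. Each $T_i(X)$ is a single point, or consists of points on distinct open rays from $x_i$.
2. *Steadiness:* the set $B(X)=\bigcup_{Y\in T(X)}\mathrm{Box}(X,Y)$ lies in $A$. Every $Z\in B(X)\setminus T(X)$ satisfies $T_i(Z)=\{y\in T_i(X):z_i\in[x_i,y]\}$ for all $i$.
3. *Termination:* every sequence with $X_0=X$ and $X_{t+1}\in T(X_t)$ reaches $\Gamma F$.

**Lemma 3.3.** *Robots that follow a plan on $A$ form $F$ from every $P\in A\cap\mathcal X$, and they never leave $A$.*

### 3.2 Cells

Write $\langle X,W\rangle=\sum x_i\bar w_i$, with norm $\|\cdot\|$, and put $\|X\|_1=\sum|x_i|$. Let $X^\circ$ be $X$ translated to have centroid $0$. We call $W$ *normalized* if $W=W^\circ$ and $\|W\|=1$. Let $\Pi_W$ be the orthogonal projection onto $\mathrm{span}_{\mathbb C}(\mathbf 1,W)^\perp$, and define

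$$d(X,W)=\|\Pi_WX\|/\|X^\circ\|.$$

This is the sine of the angle between the lines $\mathbb CX^\circ$ and $\mathbb CW^\circ$. It is a $\Gamma$-invariant metric on the compact space $\mathcal Y/\Gamma^+=\mathbb{CP}^{n-2}$. Distances between configurations refer to $d$.

We use a constant $\tau>0$ that depends only on $n$ and is fixed in Section 5.1. The *directions* of $\mathrm{Box}(X,Y)$ are the vectors $(t_i(x_i-y_i))_i$ with $t\in\mathbb R^n$. For $Y\in\mathcal Y$, the box is *tame* if:

* $\|X-Y\|\le\|Y^\circ\|/2$; and
* every nonzero direction $v$ lies in $\mathcal Y$ and has $d(v,Z)\ge\tau$ for all $Z$ in the box.

Thus no motion inside a tame box resembles a similarity.

**Definition 3.4 (Cell).** A *sheet* is a closed $\Gamma^+$-invariant subset $D$ of $\mathcal Y$ that meets every tame box in a convex set, and whose images $\gamma D$ are pairwise equal or disjoint. The set $\Gamma D$ is then a *cell*.

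**Lemma 3.5.** *Let $Q$ be a Hermitian form on a subspace $M\subseteq\mathbb C^n$. If $\{X\in M\cap\mathcal Y:Q(X)\le0\}$ has diameter less than $\tau$, then it meets every tame box in a convex set.*

To obtain disjointness, let $\sigma(W)>0$ be the minimum of $1$, the nonzero values of $d(W,\gamma W)$, and the distances from $W$ to the sets $\{x_i=x_j\}$ with $w_i\ne w_j$. If $D$ lies within $\sigma(W)/3$ of $W$, the triangle inequality gives

$$\gamma D\cap D\ne\emptyset\ \Longrightarrow\ \gamma\in\Gamma^+\mathrm{Stab}(W).\tag{2}$$

If moreover $W\in\mathcal X$, then $D\subset\mathcal X$.

### 3.3 Merging Local Rules

Let $U\subseteq\mathcal Y$ be $\Gamma$-invariant. An equivariant map $E:U\to\mathcal Y$ is *steady* if, for all $X\in U$, we have $E(X)\ne X$ and every $Z\in\mathrm{Box}(X,E(X))\setminus\{E(X)\}$ lies in $U$ with $E(Z)=E(X)$.

The next lemma shortens a steady move so that it enters earlier cells only at its endpoint, when all robots have stopped.

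**Lemma 3.6.** *Let $A$ be a finite union of cells, and let $E$ be a steady map on $U$ whose boxes are tame. There is a steady map $E'$ on $U\setminus A$ with $E'(X)\in\mathrm{Box}(X,E(X))$ whose iterates from $X$ reach $A\cup\{E(X)\}$ in finitely many steps.*

Convexity makes the stopping point unique, so symmetric robots agree on it.

## 4 Frames from a Penalized Fit

We now lead all configurations near a given shape exactly onto that shape. For normalized $W$ and $c>0$, define

$$J_X(a,b)=\|X-aW-b\mathbf 1\|_1+c|a|,\qquad V(X)=\min_{a,b\in\mathbb C}J_X(a,b).\tag{3}$$

In (1) we take $\phi(X)$ to be the optimal copy $aW+b\mathbf 1$. Since (3) adds unsquared distances, this copy stays optimal while any subset of the robots moves toward it.

### 4.1 Choice of the Penalty

Without the term $c|a|$, the optimal copy need not be unique. A suitable penalty removes the ties and also gives tameness. In the next statement, $u$ plays the role of a dual solution of (3).

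**Lemma 4.1.** *There are $\theta\in(0,1]$ and a finite set $\mathcal C$ of rationals in $(0,1/4]$, depending only on $n$, such that every normalized $W$ has some $c\in\mathcal C$ with the following property. If $u,v\in\mathbb C^n$ satisfy*

$$\sum_iu_i=0,\qquad|\langle u,W\rangle|=c,\qquad|u_i|\le1\ \text{ and }\ v_i=\pm|v_i|u_i\ \text{ for all }i,\tag{4}$$

*then $\|\Pi_Wv\|\ge\theta\|v\|$.*

### 4.2 Funnel Cells

**Theorem 4.2.** *Assume $2\tau\le\theta$. There is $r_0=r_0(n,\tau)>0$ with the following property. For $W\in\mathcal Y$, put $r(W)=\min(r_0,\sigma(W)/6)$. There is a sheet $D$ with*

$$\{X:d(X,W)\le r(W)/(4\sqrt n)\}\ \subseteq\ D\ \subseteq\ \{X:d(X,W)\le2r(W)\}$$

*such that every plan on a finite union of cells $A$ containing $W$ extends to $A\cup\Gamma D$.*

We call $\Gamma D$ the *funnel cell* of $W$. Its size does not depend on $A$.

## 5 Symmetric Configurations

For a subgroup of the finite group $\Gamma/\Gamma^+$, consider the set of $X\in\mathcal X$ whose stabilizer has exactly that image. The connected components of these sets are the *strata*. There are finitely many, and each is $\Gamma^+$-invariant and semialgebraic over the real algebraic numbers.

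The image records the permutation and handedness of each symmetry. Hence $\varrho$ is constant and $\sigma$ is continuous on each stratum. A stratum is *free* if its stabilizers act freely on the robots. Funnels let us move along a stratum, so it remains to find one way out of each.

### 5.1 Frames from Selected Robots

A stratum that contains a regular $n$-gon consists of regular $n$-gons. In each other non-free stratum, fix a normalized *representative* $W$ with algebraic entries.

Choose a robot $o$ fixed by all of $\mathrm{Stab}(W)$ if there is one, and otherwise a robot fixed by some non-identity element. Let $O$ be its orbit, and call the other robots *anchors*. There are at least two anchors. This is clear in the first case. In the second, a single anchor would be fixed by the whole group. With no anchors, $o$ would be fixed by a reflection and the rotations would act transitively, making $W$ regular.

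Let $\mathbb C^O$ denote the vectors supported on $O$. A vector $aW+b\mathbf 1$ that vanishes at two anchors is zero. Thus $\|\Pi_Wv\|\ge\theta_W\|v\|$ on $\mathbb C^O$ for some $\theta_W>0$. We now fix a rational $\tau>0$ with $2\tau\le\theta$ and $2\tau\le\theta_W$ for every representative.

Like Lin et al. (2024), we induce a frame by selecting some of the points: $\phi(X)$ is the copy of $W$ that agrees with $X$ on the anchors. The anchors stand still, while the robots of $O$ use their private coordinates to choose among symmetric directions.

**Theorem 5.1.** *For each representative $W$ there are a sheet $D\subset\mathcal X$ containing $W$ and finitely many points of $D$, called corners, with two properties.*

1. *The stabilizer of each corner is a proper subgroup of $\mathrm{Stab}(W)$.*
2. *If a finite union of cells $A$ contains the corners but not $W$, then every plan on $A$ extends to $A\cup\Gamma D$.*

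We call $\Gamma D$ the *escape cell* of $W$.

### 5.2 Free Strata

Free symmetries cannot be broken, but the robots can approach the target while keeping them.

**Lemma 5.2.** *If $S$ is a free stratum whose symmetry group belongs to $\varrho(F)$, then $F$ lies in the closure of $\Gamma S$.*

### 5.3 The Algorithm

Let $W_1=F$, and let $W_2,W_3,\dots$ list every algebraic point of $\mathcal X$ infinitely often. Start from $A_0=\Gamma F$. This is a cell, by Lemma 3.5 with $M=\mathrm{span}(\mathbf 1,F)$ and $Q=0$. Obtain $A_j$ and its plan from $A_{j-1}$ in two steps.

1. If $W_j\in A_{j-1}$, add its funnel cell.
2. Go through the representatives. If the current set contains the corners of one but not the representative itself, add its escape cell.

A robot generates these sets until one contains its snapshot, and then follows the plan. The sequence depends only on $F$, so this needs no memory between cycles. Appendix A.8 shows that $\bigcup_jA_j$ contains every $P\in\mathcal X$ with $\varrho(P)\subseteq\varrho(F)$.

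## 6 Related Work

Cicerone et al. (2021) give a new algorithm for the case with chirality, after finding a flaw in that of Fujinaga et al. (2015). Without chirality, Cicerone et al. (2019) solve the case $\varrho(P)=\{C_1\}$. Flocchini et al. (2017) and Mamino & Viglietta (2016) solve the case of a regular polygon $F$. Theorem 3.1 contains both cases without chirality.

Yamauchi et al. (2015) prove the criterion $\varrho(P)\subseteq\varrho(F)$ for fully synchronous robots with chirality in three dimensions. The necessity argument is the classical one of Suzuki & Yamashita (1999). More recent work studies other models, with sequential schedulers (Flocchini et al., 2024) or a common unit of length (Kojima et al., 2026).

Several of our tools have precedents. Sums of distances give invariants of motion for the Weber point (Cieliebak et al., 2012) and for optimal matchings to a visible target (Fujinaga et al., 2010). Canonicalization by minimizing an energy appears in Kaba et al. (2023). Flocchini et al. (2017) use cautious moves to stop before a special configuration is formed by accident, which is also the purpose of Lemma 3.6. Chaining funnels backward from a goal comes from control theory (Burridge et al., 1999). The new ingredients are the penalized fit and the convex cells, which make such chaining work for anonymous asynchronous robots.

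## 7 Limitations

Theorem 3.1 concerns solvability. We do not bound the number of cycles or the cost of a Compute phase. The proof is planar, because it uses the linearity of $aW+b\mathbf 1$ in $(a,b)$. We exclude the single-point target, which is the gathering problem solved by Cieliebak et al. (2012).

## 8 Conclusion

For three or more robots in the plane without chirality, asynchrony, interrupted moves and lack of memory do not reduce the set of formable patterns. Equivariant maps supply the agreement that the robots need, provided the motion preserves them. We leave the asynchronous problem in higher dimensions open.

## Appendix A. Mathematical Proofs

We use the following standard facts (Bochnak et al., 1998).

* A semialgebraic set defined over the real algebraic numbers has finitely many components. Each is again such a set, and its algebraic points are dense in it.
* A smooth semialgebraic real function has finitely many critical values.
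* Removing a semialgebraic set of codimension at least two from a convex open set leaves a dense connected subset.
* The first-order theory of the reals has effective quantifier elimination.

### A.1 Proof of Lemma 3.3

A robot labels its snapshot, gives itself an index $i$ of a point at its origin, and heads for the lexicographically least point of $T_i$ in its own coordinates. By equivariance, robot $i$ thereby selects a point of $T_i(Z)$, where $Z$ is the true configuration.

Say that the system is *at rest* if every destination from an earlier Look in an unfinished cycle equals that robot's position. This holds initially. Suppose the system is at rest at $X\in A\setminus\Gamma F$, and consider the period until the configuration first lies in $T(X)$.

By steadiness and induction over the Looks, the configuration stays in $B(X)$. Moreover, robot $i$ only selects points $y\in T_i(X)$ for which it lies on $[x_i,y]$. Once it has left $x_i$, this $y$ is unique. Each new cycle advances it by at least $\delta$ or brings it to $y$. So some $Y\in T(X)$ is reached in finite time.

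At that moment, any outstanding destination $y$ of robot $i$ satisfies $y_i\in[x_i,y]$. Condition 1 gives $y=y_i$, so the system is again at rest. By termination it eventually rests in $\Gamma F$, where nobody moves. ∎

### A.2 Proof of Lemma 3.5

Suppose the set meets a tame box at $Z$, and let $L$ be the real space of directions of the box. A nonzero $v\in L\cap M$ lies in $\mathcal Y$ and has $d(v,Z)\ge\tau$. It is therefore outside the set, so $Q(v)>0$.

Hence $Q$ is convex on $Z+(L\cap M)$, which contains the intersection of the box with $M$. The box lies in $\mathcal Y$, so its intersection with our set is a sublevel set of a convex function on a convex set. ∎

### A.3 Proof of Lemma 3.6

Write $A=A^1\cup\dots\cup A^N$ as a union of cells. Each cell has finitely many sheets, which are compact modulo $\Gamma^+$. Choose $\varepsilon>0$ so that distinct sheets of the same cell are more than $2\sqrt n\,\varepsilon$ apart.

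**A small box.** Let $X\in U\setminus A$. Put $Y=E(X)$ and $\ell=\varepsilon\|Y^\circ\|$. The numbers $t_i(Z)=|z_i-y_i|$ are affine coordinates on $\mathrm{Box}(X,Y)$. Define the integer $q\ge0$ by

$$q\ell<\max_it_i(X)\le(q+1)\ell.$$

Let $X^-$ be the point of the box with coordinates $\min(t_i(X),q\ell)$.

For $Z,Z'\in\mathrm{Box}(X,X^-)$ we have $\|Z-Z'\|\le\sqrt n\,\ell$ and $\|Z^\circ\|\ge\|Y^\circ\|/2$. Thus $d(Z,Z')\le2\sqrt n\,\varepsilon$, and this small box meets at most one sheet of each cell. It lies in a tame box, so the sets

$$K_j=\mathrm{Box}(X,X^-)\cap A^j\quad(j\le N),\qquad K_{N+1}=\{X^-\}$$

are compact and convex.

**The stopping point.** Put $\Psi(Z)=\sum_i((q+1)\ell-t_i(Z))^2$. Among all pairs $(Z,j)$ with $Z\in K_j$, minimize $(\Psi(Z),j)$ lexicographically. The minimizer is unique because $\Psi$ is strictly convex. Call its point $E'(X)$. The construction commutes with $\Gamma$, which only rescales $\Psi$. Since $X$ lies in no $K_j$, we have $E'(X)\ne X$.

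**Steadiness.** Let $Z\in\mathrm{Box}(X,E'(X))\setminus\{E'(X)\}$. Then $t_i(E'(X))\le t_i(Z)\le(q+1)\ell$ for all $i$, and the first inequality is strict for some $i$. Hence $\Psi(Z)<\Psi(E'(X))$. It follows that $Z\notin A$ and $Z\ne X^-$.

In particular, some $t_i(Z)$ exceeds $q\ell$. So $Z\in U$, and $Z$ has the same $Y,\ell,q,X^-$ and $\Psi$ as $X$. Its small box lies in that of $X$ and contains $E'(X)$. Therefore $E'(Z)=E'(X)$.

**Termination.** Either $E'(X)\in A$ or $E'(X)=X^-$. In the latter case, $X^-=Y$ or $q$ decreases. ∎

### A.4 Proof of Lemma 4.1

Fix $W$. We first show that only finitely many $c$ admit a solution of (4) with $v\ne0$ and $\Pi_Wv=0$. Write $v=aW+b\mathbf 1$ and $v_i=s_i|v_i|u_i$, where $s\in\{\pm1\}^n$.

**Case I. $a=0$.** Then $u_i=s_ib/|b|$, so $c=|\sum s_i\bar w_i|$. There are finitely many such values.

**Case II. $a\ne0$.** Dividing $v$ by $a$ and $u$ by $a/|a|$, we may assume $v_i=w_i-p$ for some $p\in\mathbb C$. Since $\sum u_i=0$,

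$$c=\Big|\sum_iu_i\overline{(w_i-p)}\Big|=|\psi_s(p)|,\qquad\text{where }\psi_s(p)=\sum_is_i|w_i-p|.$$

The points $p\in\{w_1,\dots,w_n\}$ give finitely many values. For any other $p$, the equation $\sum u_i=0$ says that $p$ is a critical point of $\psi_s$. This function is smooth and semialgebraic away from the $w_i$, so it has finitely many critical values.

Now pick a rational $c\in(0,1/4]$ outside these values. The triples $(W',u,v)$ satisfying (4), with $W'$ normalized and $\|v\|=1$, form a compact set. The continuous function $\|\Pi_{W'}v\|$ is positive where $W'=W$. It is therefore bounded below by a positive constant for all $W'$ near $W$. Finitely many such neighborhoods cover the compact set of normalized configurations. ∎

### A.5 Proof of Theorem 4.2

Choose an integer $\kappa\ge1$ with

$$\frac{\sqrt n}{2\kappa}+\sqrt{\frac1\kappa+\frac n{4\kappa^2}}<\frac\tau2,\tag{5}$$

and put $r_0=\min(\tau/2,1/(16\kappa))$. Normalize $W$, take $c$ from Lemma 4.1, and write $r=r(W)$. Let $\alpha(X)=\langle X,W\rangle$. Where $\alpha\ne0$, define

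$$e(X)=\frac{\Pi_WX}{\alpha(X)},\qquad f(X)=\frac{V(X)}{|\alpha(X)|}+\kappa\|e(X)\|^2,\qquad D=\{f\le c+r\}.$$

Note that $\|e\|=d/\sqrt{1-d^2}$ for $d=d(X,W)$. The function $V$ is a translation-invariant seminorm with $V\le\|\cdot\|_1\le\sqrt n\|\cdot\|$.

Elements of $\mathrm{Stab}(W)$ act by unitary or antiunitary maps that fix $W$ and preserve $\mathbb C\mathbf 1$ and $\|\cdot\|_1$. Hence $f$ is invariant under $\Gamma^+\mathrm{Stab}(W)$. When considering a single $X$, we may assume $X=W+e$, so that $\alpha(X)=1$.

**Size.** The residual $R=X-aW-b\mathbf 1$ has $\langle R,W\rangle=1-a$ and $\Pi_WR=e$. Thus $\|R\|_1\ge\max(|1-a|,\|e\|)$, and

$$J_X(a,b)\ge(1-c)\|R\|_1+c(|1-a|+|a|)\ge c+(1-c)\|R\|_1.$$

So $V(W)=c$, and the only optimal copy for $W$ is $W$ itself. For $X\in D$, every minimizer satisfies

$$\max(|1-a|,\|e\|)\le\|R\|_1\le2r\le1/8.\tag{6}$$

This gives the outer inclusion and shows that $D$ is closed in $\mathcal Y$. If $d(X,W)\le r/(4\sqrt n)$, then $\|e\|\le r/(2\sqrt n)$. Hence $f(X)\le c+\sqrt n\|e\|+\kappa\|e\|^2\le c+r$, which is the inner inclusion.

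**$D$ is a sheet.** The seminorm $V$ is a supremum of functionals $\mathrm{Re}\langle\cdot,u\rangle$ with $\|u\|\le\sqrt n$ and $|\mathrm{Re}\langle W,u\rangle|\le c$. So $D$ is cut out by the inequalities

$$\Big\|e+\frac{\Pi_Wu}{2\kappa}\Big\|^2\le\frac{c+r-\mathrm{Re}\langle W,u\rangle}\kappa+\frac{\|\Pi_Wu\|^2}{4\kappa^2}.$$

After multiplication by $|\alpha|^2$, each has the form $Q\le0$ for a Hermitian form $Q$. No solution in $\mathcal Y$ has $\alpha=0$. By (5), each solution set has diameter less than $\tau$. Lemma 3.5 and (2) show that $D$ is a sheet.

**Uniqueness.** Let $X\in D$, and let $Y=aW+b\mathbf 1$ be optimal. By (6), $a\ne0$. The subgradient condition for the convex function $J_X$ gives $u\in\mathbb C^n$ with

$$|u_i|\le1,\quad x_i-y_i=|x_i-y_i|u_i,\quad\sum_iu_i=0,\quad\langle u,W\rangle=ca/|a|.$$

For any $Y'=a'W+b'\mathbf 1$,

$$J_X(a',b')\ge\mathrm{Re}\langle X-Y',u\rangle+c|a'|\ge\mathrm{Re}\langle X,u\rangle=J_X(a,b).$$

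If $Y'$ is also optimal, equality forces $x_i-y'_i=|x_i-y'_i|u_i$ for all $i$. Each entry of $v=Y-Y'$ is then a real multiple of $u_i$. If $v_i\ne0$, one of the two residuals at $i$ is nonzero, so $|u_i|=1$. Thus (4) holds. Since $\Pi_Wv=0$, Lemma 4.1 gives $v=0$. We set $E(X)=Y$.

**The optimum persists.** Let $Z\in\mathrm{Box}(X,Y)$. The triangle inequality gives $J_Z\ge J_X-\|X-Z\|_1$, with equality at $(a,b)$. Hence $Y$ is the unique optimal copy for $Z$, and

$$V(Z)=V(X)-\|X-Z\|_1.\tag{7}$$

**The box lies in $D$.** Let $v=Z-X\ne0$ and $Z_t=X+tv$ for $0\le t\le1$. By (6), $\alpha(Z_t)\ne0$. Along this path, $|\alpha|$ changes at rate at most $\|v\|$, and $\|\dot e\|\le(1+\|e\|)\|v\|/|\alpha|$. Whenever $Z_t\in D$, equations (6) and (7) give

$$|\alpha|\,\frac{d}{dt}f(Z_t)\le-\|v\|_1+(c+r)\|v\|+8\kappa r\|v\|\le-\tfrac3{16}\|v\|_1<0.$$

So the path cannot leave $D$.

**Tameness.** By (6), $\|X-Y\|\le1/8$ and $\|Y^\circ\|\ge7/8$. Every nonzero direction $v$ of the box satisfies (4) with the above $u$. Hence $v\in\mathcal Y$ and $d(v,W)\ge\theta\ge2\tau$. Points of the box are within $2r\le\tau$ of $W$, so the box is tame.

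**Extension.** By uniqueness, $E$ commutes with $\Gamma^+\mathrm{Stab}(W)$. By (2), it extends equivariantly to $\Gamma D$. Its fixed points are exactly $\Gamma W$, so it is steady on $U=\Gamma D\setminus\Gamma W$. Apply Lemma 3.6 and put $T(X)=\{E'(X)\}$ on $\Gamma D\setminus A$. Since $\Gamma W\subseteq A$, the iterates reach $A$, where the old plan applies. ∎

### A.6 Proof of Theorem 5.1

Let $K=\mathrm{Stab}(W)$. Since $W$ is normalized and has distinct entries, $K$ acts faithfully on the plane by linear isometries.

**The sheet.** Put

$$D=\Gamma^+\{W+v:v\in\mathbb C^O,\ \|v\|\le\sqrt n\,\lambda\}.$$

Take $\lambda>0$ so small that $\sqrt n\,\lambda\le1/5$ and $D$ lies within $\min(\tau,\sigma(W))/3$ of $W$.

In $M=\mathrm{span}(\mathbf 1,W)\oplus\mathbb C^O$, the set $D$ consists of the non-constant vectors $aW+b\mathbf 1+v$ with $\|v\|^2\le n\lambda^2|a|^2$. It is closed in $\mathcal Y$ and $K$-invariant, so Lemma 3.5 and (2) show that it is a sheet. Also $D\subset\mathcal X$. Every box in $D$ that keeps the anchors fixed is tame, by the bounds on $\lambda$ and because $\theta_W\ge2\tau$.

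**The corners.** Choose an algebraic unit vector $\xi\in\mathbb C$ fixed by no non-identity element of $K$. For $i\in O$, define

$$\Xi_i=\{g\xi:(g,\pi)\in K,\ \pi(o)=i\},\qquad\Sigma_i(t)=[0,t]\,\Xi_i,\qquad\Sigma(t)=\prod_{i\in O}\Sigma_i(t).$$

Each $\Sigma_i(t)$ is a star of segments, and $\Sigma(t)$ is $K$-invariant. The corners are the points $W+v$ with $v_i\in\lambda\Xi_i$ for all $i\in O$.

Let $(g,\pi)$ stabilize a corner $Y$. By (2), some $(g',\pi)\in K$ has the same handedness. Both $g$ and $g'$ send $w_i$ to $w_{\pi(i)}$ for every anchor $i$. There are at least two anchors, so $g=g'$. Thus $\mathrm{Stab}(Y)\le K$.

Some non-identity element of $K$ fixes $o$. It moves every point of $\Xi_o$, so it does not stabilize $Y$. This proves property 1.

**The plan.** Since $A$ is closed and omits $W$, there is $\eta\in(0,\lambda)$ such that $W+\Sigma(\eta)$ misses $A$. Every non-corner point $W+v$ of $D$ falls under exactly one of the following cases. Minima and maxima are over $O$, and the anchors stay still.

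1. $v\notin\Sigma(\lambda)$. Each $v_i\notin\Sigma_i(\lambda)$ moves straight toward $0$ until it first meets $\Sigma_i(\lambda)$.
2. $v\in\Sigma(\lambda)$ and $\min|v_i|<\eta<\max|v_i|$. Each $v_i$ longer than $\eta$ moves inward to length $\eta$.
3. $v\in\Sigma(\eta)$ and $\min|v_i|<\eta$. Each nonzero $v_i$ moves outward to length $\eta$. A robot with $v_i=0$ may choose any point of $\eta\Xi_i$.
4. $v\in\Sigma(\lambda)$ and $\min|v_i|\ge\eta$. Each $v_i$ moves outward to length $\lambda$.

These rules commute with $K$, so by (2) they extend equivariantly to $\Gamma D$. Their boxes lie in $D$: lengths decrease in cases 1 and 2, and $v$ stays in $\Sigma(\lambda)$ in cases 3 and 4.

In each case the defining condition persists until the last robot arrives. Cases 1, 2 and 4 therefore define steady maps with tame boxes. Outside $A$, replace each by the map given by Lemma 3.6. The boxes of case 3 miss $A$, and this case satisfies conditions 1 and 2 of Definition 3.2 as it stands.

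Unless $A$ is reached first, each case leads in finitely many steps to a later case or to a corner. The corners lie in $A$, so the plan terminates. ∎

### A.7 Proof of Lemma 5.2

Place the symmetry group $H$ at the origin, with the real axis as a mirror if $H$ is dihedral. Put $m=n/|H|$. For $z\in\mathbb C^m$, let $X(z)=(hz_j)_{h\in H,\,j\le m}$ in a fixed order. Every $X$ with $H\in\varrho(X)$ is $\Gamma$-equivalent to some $X(z)$. This includes $F$ and the points of $S$.

It suffices to find a connected set $G\subset\mathbb C^m$ with two properties.

* For $z\in G$, the configuration $X(z)$ lies in $\mathcal X$ and has symmetry group exactly $H$.
* The set of $z$ with $X(z)\in\Gamma X(G)$ is dense in $\mathbb C^m$.

Indeed, $X(G)$ then lies in one stratum $S_0$, and $F$ lies in the closure of $\Gamma S_0$. Replace $S$ by an image that contains some $X(z)$. For all $z'$ near $z$, equation (2) shows that $X(z')$ has symmetry group exactly $H$, so $X(z')\in S$. By density, $\Gamma S=\Gamma S_0$.

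**Case I. $H=C_k$, $k\ge2$.** Here $m\ge2$, since a regular polygon has further symmetries. Let $G$ be given by

$$0<|z_1|<\dots<|z_m|,\qquad0<\arg(z_2/z_1)<\pi/k.$$

A symmetry fixes the centroid $0$ and preserves each $k$-gon. The first two have no common mirror, so the group is $H$. A generic $z$ is brought into $G$ by reordering the orbits, changing their representatives, and possibly conjugating.

**Case II. $H=D_k$, $k\ge2$.** Let $G$ be given by

$$0<|z_1|<\dots<|z_m|,\qquad0<\arg z_j<\pi/k,\qquad\arg z_1<\pi/(2k).$$

A symmetry preserves the innermost orbit. This is a non-regular $2k$-gon whose group is $H$. A generic $z$ is brought into $G$ by reordering, changing representatives, and possibly reflecting in the line of angle $\pi/(2k)$, which normalizes $H$.

**Case III. $H=D_1$.** Here $m\ge2$. A generic $z$ is equivalent to a point of the convex set

$$\mathrm{Re}\,z_1<\dots<\mathrm{Re}\,z_m,\qquad\mathrm{Im}\,z_j>0.$$

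Further symmetry means a group $D_j$ with $j\ge2$. Its center is on the real axis and is therefore unoccupied. Its orbits have size $2j$ with two real parameters, or size $j$ with one. Such $z$ form a set of dimension at most $1+n/j\le m+1$. For $m\ge3$ this has codimension at least two, and we remove it to obtain $G$.

For $m=2$, impose instead $\mathrm{Im}\,z_1<\mathrm{Im}\,z_2$. Generically this can be arranged by $z\mapsto-\bar z$ and reordering. The resulting trapezoids have unequal parallel sides, and hence no further symmetry.

**Case IV. $H=C_1$.** Configurations in $\mathcal X$ with a mirror or a nontrivial rotation form a set of real dimension at most $n+2$. Configurations with a repeated entry have dimension $2n-2$. For $n\ge4$, remove both sets from $\mathbb C^n$ to obtain $G$.

For $n=3$, take

$$G=\Gamma^+\{(z,0,1):\mathrm{Im}\,z>0,\ \mathrm{Re}\,z<1/2,\ |z-1|<1\}.$$

This connected set consists of scalene triangles and contains a copy of each. ∎

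### A.8 Proof of Theorem 3.1

**Necessity.** Let $H\in\varrho(P)$. Choose a coordinate system for one robot in each $H$-orbit, and transport it by $H$. This is well defined because the action is free. In a fully synchronous execution without interruptions, the robots of one orbit have identical histories. Hence $h(x_i)=x_{h\cdot i}$ holds after every round. If $F$ is formed, then $H\in\varrho(F)$.

**Sufficiency.** By Theorems 4.2 and 5.1, the sets $A_j$ of Section 5.3 carry plans that extend one another. By Lemma 3.3, it suffices to show that $A_\infty=\bigcup_jA_j$ contains every stratum $S$ with $\varrho(S)\subseteq\varrho(F)$. We use induction on the order of the stabilizer.

We first find an algebraic point in $S\cap A_\infty$.

* If $S$ is free, Lemma 5.2 shows that the funnel cell of $F$ contains a nonempty open subset of $S$. This subset contains an algebraic point.
* If $S$ consists of regular polygons, then $C_n\in\varrho(F)$. Since $F$ is non-constant, it is a regular polygon, and $S\subseteq A_0$.
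* Otherwise $S$ has a representative $W$. Each corner $Y$ lies in $\mathcal X$ and has $\mathrm{Stab}(Y)\subsetneq\mathrm{Stab}(W)$, so $\varrho(Y)\subseteq\varrho(F)$. By induction, all corners lie in some $A_j$. Hence $W\in A_{j+1}$.

Let $S'$ be the closure in $S$ of the algebraic points of $S\cap A_\infty$. Take $X\in S'$ and such points $W^{(k)}\to X$. Each $W^{(k)}$ is listed infinitely often, so its funnel cell lies in $A_\infty$. Since $r(W^{(k)})\to r(X)>0$, one of these cells contains a neighborhood of $X$.

Algebraic points are dense in $S$, so $S'$ is open in $S$ and contained in $A_\infty$. It is also closed and nonempty. As $S$ is connected, $S=S'\subseteq A_\infty$.

**Collisions.** If $F\in\mathcal X$, every cell used lies in $\mathcal X$. By Lemma 3.3, no two robots meet.

**Computation.** The constants $\theta,\mathcal C,\tau,\kappa$ and the data of the finitely many escape cells can be taken algebraic. They depend only on $n$ and are part of the program. Quantifier elimination selects $c$ for each funnel and finds suitable rational $\varepsilon$ and $\eta$ by search.

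The integer $q$ in A.3 is at most $1/(2\varepsilon)$. Hence each $A_j$ and its plan are semialgebraic, with formulas that can be generated from $j$ and the coordinates of $F$. In an execution from $P\in A_j$, every snapshot lies in $A_j$. Each Compute phase therefore ends after finitely many arithmetic operations, comparisons and extractions of real roots of polynomials. ∎
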